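\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Worst-Case Rates for Outer Sublevel Set Approximation of Minkowski Sums with a Convex Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can one polynomial inequality of degree $d$ describe the positions at which a robot hits an obstacle? We answer this question for a convex body $B\subset\R^n$, $n\ge2$, translating in a bounded workspace. In the worst case over compact obstacles $A$, the error of the best outer approximation of $A\oplus B$ has order exactly $\rho_B(1/d)$ in both the Hausdorff and volume metric. Here $\rho_B$ is the modulus of smoothness of $B$, and the constants depend only on $n$ and the size of the workspace relative to $B$. The order is $d^{-1}$ for a polytope and $d^{-2}$ for a ball, and no convex robot admits a better order than $d^{-2}$. The upper bound comes from a second sharp result. Let $V$ be the infimum or supremum of any family of degree $k$ polynomials with values in $[0,1]$ on a ball. For small $\eps$, the worst-case degree needed to separate $\{V\le\gamma\}$ from $\{V\ge\gamma+\eps\}$ is $nk/\sqrt\eps$, up to absolute constants. Finally, we show that best uniform approximation of $V$ from below gives Hausdorff error at least of order $d^{-1}$, even for a spherical robot and two point obstacles.
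\end{abstract}

\section{Introduction}

A set described by a single polynomial inequality is easy to store, to test for membership and to use as a constraint. The sets that arise in control are usually built from unions, intersections and Minkowski sums, and do not come in this form. The cost of replacing such a set $X\subset\R^n$ by a sublevel set $\{J\le0\}$ is governed by the degree of $J$. The goal of this paper is to determine how large that degree has to be.

Jones~\cite{jones} proposed a general method for constructing $J$: write $X$ as a sublevel set of a function $V$, and approximate $V$ from one side in the $L^\infty$ or $L^1$ norm. This leads to Sum-of-Squares (SOS) programs that converge in the Hausdorff metric for unions and intersections, and in the volume metric for a larger class that includes Minkowski sums and Pontryagin differences. Volume convergence for related programs was shown in~\cite{dabbene,lasserre}, and SOS approximations of Minkowski sums were used for collision avoidance in~\cite{guthrie}. These works give no rate. Rates are known for the SOS hierarchy that computes the volume of a fixed semialgebraic set~\cite{korda,schlosser}, but they concern one particular hierarchy and depend on the set.

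The closest quantitative results concern convex sets. Kro\'o~\cite{kroo} used convex polynomials of degree $d$ to approximate any convex body with error $O(1/d)$ in fixed dimension. Barvinok approximated norms by applying John's theorem in a space of polynomials~\cite{barvinok1}, and combined this with Chebyshev polynomials in~\cite{barvinok2}. The latter paper is about polytopes, but its argument also yields a sublevel set with error $\eps$ and degree $O(n\eps^{-1/2}\log(1/\eps))$. Li~\cite{li} recently showed that nonnegative forms need degree of order $n$ to approximate the cross-polytope within a constant factor.

We prove lower bounds that hold for every polynomial, however it is computed, together with constructions that match them. For $n\ge2$ the main contributions are as follows.
\begin{itemize}
\item \textbf{Minkowski sums} (Theorem~\ref{thm:mink}). Fix a bounded workspace and any convex body $B$ in it. The worst-case error of the best outer approximation of $A\oplus B$ has order $\rho_B(1/d)$ in both the Hausdorff and volume metric. The volume lower bound also holds for approximations that are not outer.
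\item \textbf{Envelopes} (Theorem~\ref{thm:env}). The functions $V$ used in~\cite{jones} for unions, intersections, Minkowski sums and Pontryagin differences are infima or suprema of polynomials of some bounded degree $k$. After normalizing their range, a small gap $\eps$ between two levels of $V$ can be resolved with degree $O(nk/\sqrt\eps)$, whatever the number of polynomials. In the worst case this is optimal in $n$, $k$ and $\eps$ simultaneously. For convex bodies in the unit ball we remove the logarithm from the bound above and obtain the optimal order $n/\sqrt\eps$ (Corollary~\ref{cor:convex}).
\item \textbf{Uniform approximation of $V$ misses the optimal rate} (Proposition~\ref{prop:barrier}). For the sum of a ball and two points, the outer approximation given by the $L^\infty$ problem of~\cite{jones}, solved exactly, has Hausdorff error at least $c/d$, although $O(d^{-2})$ is attainable.
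\end{itemize}
To the best of our knowledge these rates are new. Our approximating polynomial is a difference of two Christoffel polynomials, and its construction draws on several known ideas. Sublevel sets of a single Christoffel polynomial are used to estimate sets in~\cite{pauwels}. Comparing Christoffel functions of two different degrees is an idea of Bos and Vianello~\cite{bos} from the theory of norming meshes; see also~\cite{prymak}, and~\cite{dai} for the removal of a similar logarithm in that theory. Increasing a log-determinant by adding atoms to a measure is standard in optimal design~\cite{wynn}, and minimal polynomials with a prescribed leading monomial go back to Zaharjuta~\cite{zaharjuta}.

\subsection{Application to Path Planning and Obstacle Avoidance}

A robot of shape $-B$ placed at $x$ meets the obstacle set $A$ exactly when $x\in A\oplus B$. Planning around an outer approximation of $A\oplus B$ is therefore safe. If the Hausdorff error is $\eta$, then every path with clearance greater than $\eta$ remains available. Theorem~\ref{thm:mink} shows that, in a fixed workspace, the worst-case degree needed for error $\eta$ is decided by the robot. It has order $\eta^{-1/2}$ for a disc and $\eta^{-1}$ for a convex polygon, regardless of the number or regularity of the obstacles.

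\section{Notation}

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm, $\BB_r$ for the closed ball of radius $r$ about the origin, and $\mu$ for Lebesgue measure. The Hausdorff metric is $D_H$, and $D_V(X,Y)$ is the measure of the symmetric difference of $X$ and $Y$. The Minkowski sum is $A\oplus B=\{a+b:a\in A,\ b\in B\}$. The space of polynomials of degree at most $d$ is $\R_d[x]$. The Chebyshev polynomial $T_j$ satisfies $T_j(\cos s)=\cos js$, and $T_j(s)\ge\frac12(s+\sqrt{s^2-1})^j$ for $s\ge1$.

A convex body is a compact convex set with nonempty interior. The gauge of a convex body $B\supseteq\BB_1$ is $\phi(x)=\inf\{s>0:x\in sB\}$. It is convex, positively homogeneous and $1$-Lipschitz. A subgradient $u$ of $\phi$ at $x$ satisfies $|u|\le1$, $\ip ux=\phi(x)$, and $\ip uy\le\phi(y)$ for all $y$. The \emph{modulus of smoothness} of $B$ is
\begin{equation}\label{eq:rho}
\rho_B(t):=\max\Big\{\frac{\phi(x+h)+\phi(x-h)}2-1:\ \phi(x)=1,\ |h|\le t\Big\}.
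\end{equation}
This is the modulus of Lindenstrauss~\cite{lind}, except that $h$ is measured in the Euclidean norm and $B$ need not be symmetric. Its basic properties are collected in Lemma~\ref{lem:rho} in the appendix.

\section{The Optimal Degree of Sublevel Set Approximation}

\subsection{From Pointwise Separation to a Single Polynomial}

It is often easy to separate one point from a set $K$. We first show that all points that can be separated individually, with a large enough margin, can be separated at once with four times the degree.

\begin{thm}\label{thm:sep}
Let $K\subset\R^n$ be compact with nonempty interior and let $m\ge1$. There exists $J\in\R_{4m}[x]$ with the following properties:
\begin{enumerate}
\item $J>0$ on $K$.
\item $J(y)<0$ at every $y\in\R^n$ for which some $f\in\R_m[x]$ satisfies $|f|\le1$ on $K$ and $f(y)^2\ge2^{n+2}$.
\end{enumerate}
\end{thm}

\begin{proof}
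After scaling we may assume $K\subseteq[-1,1]^n$. We consider finite measures $\nu$ on $K$ that dominate a positive multiple of $\mu|_K$. Let $\mathbf v_j(x)$ be the vector of monomials of degree at most $j$. The moment matrix $M_j(\nu)=\int\mathbf v_j\mathbf v_j^\top d\nu$ is positive definite, and the Christoffel polynomial
\begin{equation}\label{eq:chr}
\kappa_j(x):=\mathbf v_j(x)^\top M_j(\nu)^{-1}\mathbf v_j(x)=\max\Big\{q(x)^2:\ q\in\R_j[x],\ \int q^2d\nu\le1\Big\}
\end{equation}
is positive on $\R^n$ and has degree at most $2j$. Define
\[
F(\nu):=\log\det M_{2m}(\nu)-2^n\log\det M_m(\nu).
\]
In Part 1 we bound $F$ from above. In Part 2 we use this bound to choose $\nu$, and in Part 3 we construct $J$.

\textbf{Part 1.} Let $\prec$ be the graded lexicographic order on multi-indices, and put
\[
N_\alpha(\nu):=\min_{(c_\beta)}\int\Big(x^\alpha+\sum_{\beta\prec\alpha}c_\beta x^\beta\Big)^2d\nu>0 .
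\]
Gram--Schmidt orthogonalization gives $\det M_j(\nu)=\prod_{|\alpha|\le j}N_\alpha(\nu)$, where $|\alpha|$ is the total degree. Multiplication by a monomial preserves $\prec$, and monomials are bounded by $1$ in absolute value on $K$. Hence $N_{\alpha+\beta}(\nu)\le N_\alpha(\nu)$ for all $\alpha,\beta$.

Let $\nu_0$ be a multiple of $\mu|_K$ so large that $N_\alpha(\nu_0)\ge1$ for $|\alpha|\le2m$. If $\nu\ge\nu_0$, then $\log N_\alpha(\nu)\ge0$ for these $\alpha$. The coordinatewise map $\alpha\mapsto\lfloor\alpha/2\rfloor$ sends $\{|\alpha|\le2m\}$ into $\{|\beta|\le m\}$ and is at most $2^n$-to-one. Therefore
\[
\sum_{|\alpha|\le2m}\log N_\alpha(\nu)\le\sum_{|\alpha|\le2m}\log N_{\lfloor\alpha/2\rfloor}(\nu)\le2^n\sum_{|\beta|\le m}\log N_\beta(\nu).
\]
That is, $F(\nu)\le0$ for all $\nu\ge\nu_0$.

\textbf{Part 2.} Start from $\nu=\nu_0$. If some $x\in K$ has $\kappa_{2m}(x)>2^{n+1}\kappa_m(x)$, add to $\nu$ an atom at $x$ of mass $s=2^{-n}/\kappa_m(x)$. This multiplies $\det M_j$ by $1+s\kappa_j(x)$, so $F$ increases by
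\[
\log(1+s\kappa_{2m}(x))-2^n\log(1+2^{-n})>\log3-1>0 .
\]
By Part 1 this step can be repeated only finitely many times. We arrive at a measure $\nu$ for which $\kappa_{2m}\le2^{n+1}\kappa_m$ on $K$.

\textbf{Part 3.} For this measure define
\[
J:=3\cdot2^n\kappa_m-\kappa_{2m}\in\R_{4m}[x].
\]
On $K$ we have $J\ge2^n\kappa_m>0$. Let $y$ and $f$ be as in the statement, and let $q\in\R_m[x]$ attain the maximum in Eq.~\eqref{eq:chr} at $y$. Then $fq\in\R_{2m}[x]$ and $\int(fq)^2d\nu\le1$. Thus $\kappa_{2m}(y)\ge f(y)^2\kappa_m(y)\ge4\cdot2^n\kappa_m(y)$, and $J(y)<0$.
\end{proof}

The margin $2^{n+2}$ does not depend on $m$. In~\cite{barvinok2} the corresponding margin is proportional to $\dim\R_m[x]$, which is where the logarithm comes from. As in that paper, we obtain the margin from Chebyshev polynomials.

\begin{cor}\label{cor:cheb}
Let $K\subset\R^n$ be compact with nonempty interior, $k\ge1$ and $0<\eps\le1$. There is a polynomial of degree at most $2k(n+6)/\sqrt\eps$ that is positive on $K$, and negative at every $y$ for which some $p\in\R_k[x]$ satisfies $|p|\le1$ on $K$ and $p(y)\ge1+\eps/2$.
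\end{cor}

\begin{proof}
Let $j=\lceil(n+4)/(2\sqrt\eps)\rceil$. For such $y$ and $p$, the polynomial $f=T_j\circ p$ satisfies $|f|\le1$ on $K$. Since $1+s\ge2^s$ on $[0,1]$,
\[
f(y)\ge\tfrac12(1+\sqrt\eps)^j\ge2^{j\sqrt\eps-1}\ge2^{(n+2)/2}.
\]
Apply Theorem~\ref{thm:sep} with $m=kj$, and note that $4kj\le2k(n+6)/\sqrt\eps$.
\end{proof}

\subsection{Envelopes of Polynomials}

The lower bounds that are sharp in the dimension use the following form of the classical Radon dimension-counting argument.

\begin{lem}\label{lem:sphere}
Let $0<\theta\le1/11$. There are nonempty finite subsets $Z_0,Z_1$ of the unit sphere, with $|z-z'|\ge\theta$ for all $z\in Z_0$ and $z'\in Z_1$, such that no polynomial $J$ of degree at most $(n-1)/(11\theta)$ satisfies both $J\le0$ on $Z_0$ and $J>0$ on $Z_1$.
\end{lem}

\begin{proof}
Let $Z$ be a maximal subset of the sphere with pairwise distances at least $\theta$. The balls $z+\BB_\theta$, $z\in Z$, cover the sphere. The part of the sphere inside one such ball lies on the boundary of the convex body $\BB_1\cap(z+\BB_\theta)$, so its area is at most that of $\partial\BB_\theta$. Hence $\#Z\ge\theta^{1-n}$.

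Let $d=\lfloor(n-1)/(11\theta)\rfloor$. On the sphere, every $J\in\R_d[x]$ equals $p+x_nq$, where $p,q$ have degree at most $d$ and depend only on $x_1,\dots,x_{n-1}$. The restrictions of $\R_d[x]$ to the sphere therefore form a space of dimension at most
\[
2\binom{d+n-1}{n-1}\le2\Big(e\Big(1+\frac d{n-1}\Big)\Big)^{n-1}\le2\Big(\frac{2e}{11\theta}\Big)^{n-1}<\theta^{1-n}.
\]
So there are numbers $c_z$, not all zero, with $\sum_{z\in Z}c_zJ(z)=0$ for all $J\in\R_d[x]$. Put $Z_0=\{z:c_z<0\}$ and $Z_1=\{z:c_z>0\}$. Taking $J=1$ shows that both are nonempty. A polynomial with the stated signs would make the sum positive.
\end{proof}

\begin{thm}\label{thm:env}
Let $\Lambda\subset\R^n$ be a closed ball and let $k\ge1$. For a nonempty family $G\subset\R_k[x]$ with $0\le g\le1$ on $\Lambda$ for all $g\in G$, let $V:\Lambda\to\R$ be either $\inf_{g\in G}g$ or $\sup_{g\in G}g$.
\begin{enumerate}
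\item For every $\gamma\in\R$ and $0<\eps\le1$, there is a polynomial $J$ of degree at most $2k(n+6)/\sqrt\eps$ with
\begin{equation}\label{eq:gap}
J<0\text{ on }\{x\in\Lambda:V(x)\le\gamma\},\qquad J>0\text{ on }\{x\in\Lambda:V(x)\ge\gamma+\eps\}.
\end{equation}
\item For every $0<\eps\le10^{-4}$, there are a finite family $G$ and a level $\gamma$ for which Eq.~\eqref{eq:gap} forces $\deg J\ge k(n-1)/(60\sqrt\eps)$.
\end{enumerate}
\end{thm}

\begin{proof}
Replacing $(g,\gamma,J)$ by $(1-g,1-\gamma-\eps,-J)$ exchanges infima and suprema, so we take $V=\inf_{g\in G}g$. We may also assume $\Lambda=\BB_1$.

\textbf{Part 1.} If either set in Eq.~\eqref{eq:gap} is empty, a constant $J$ works. Suppose both are nonempty, so that $\gamma\ge0$. The family $G$ is bounded in a finite-dimensional space, so its members have a common Lipschitz constant on $\Lambda$ and $V$ is continuous. Hence $K=\{x\in\Lambda:V(x)\ge\gamma+\eps/2\}$ is compact with nonempty interior.

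If $V(y)\le\gamma$, choose $g\in G$ with $g(y)\le\gamma+\eps/4$, and let $p=1-2(g-\gamma-\eps/2)$. Then $|p|\le1$ on $K$ and $p(y)\ge1+\eps/2$. Corollary~\ref{cor:cheb} now gives $J$.

\textbf{Part 2.} Apply Lemma~\ref{lem:sphere} with $\theta=\pi\sqrt{3\eps}/k\le1/11$. Let $\gamma=0$ and $G=\{g_z:z\in Z_0\}$, where
\[
g_z(x):=\frac1{2k}\sum_{j=1}^k\big(1-T_j(\ip zx)\big).
\]
Then $0\le g_z\le1$ on $\Lambda$ and $g_z(z)=0$, so $V=0$ on $Z_0$. A point $z'\in Z_1$ makes an angle $s\in[\theta,\pi]$ with $z$, and $g_z(z')=\frac1k\sum_{j=1}^k\sin^2(js/2)$.

If $s\le\pi/k$, then $\sin(js/2)\ge js/\pi$, so $g_z(z')\ge k^2s^2/(3\pi^2)\ge\eps$. If $s>\pi/k$, then
\[
\sum_{j=1}^k\cos js\le\frac1{2\sin(s/2)}\le\frac\pi{2s}\le\frac k2,
\]
so $g_z(z')\ge1/4\ge\eps$. Thus $V\ge\eps$ on $Z_1$. By Lemma~\ref{lem:sphere}, Eq.~\eqref{eq:gap} forces $\deg J>(n-1)/(11\theta)$. Since $11\pi\sqrt3<60$, the claim follows.
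\end{proof}

Theorem~\ref{thm:env} measures the error in levels of $V$. For convex bodies the same argument gives the Hausdorff error directly.

\begin{cor}\label{cor:convex}
For every convex body $X\subseteq\BB_1$ and $0<\eps\le1$, there is a polynomial $J$ of degree at most $2(n+6)/\sqrt\eps$ with
\[
X\subseteq\{x\in\R^n:J(x)\le0\}\subseteq X\oplus\BB_\eps .
\]
For every $0<\eps\le10^{-4}$, some convex body $X\subseteq\BB_1$ requires degree at least $(n-1)/(22\sqrt\eps)$.
\end{cor}

\begin{proof}
If $y\notin X\oplus\BB_\eps$, there is a unit vector $u$ with $\ip uy\ge H+\eps$, where $H=\max_{x\in X}\ip ux$. The function $p(x)=1+\ip ux-H$ satisfies $|p|\le1$ on $X$ and $p(y)\ge1+\eps$. Apply Corollary~\ref{cor:cheb} with $K=X$ and $k=1$, and change the sign.

For the lower bound, apply Lemma~\ref{lem:sphere} with $\theta=2\sqrt\eps$, and let $X$ be the convex hull of $Z_0\cup\BB_{1/2}$. For $z'\in Z_1$ and $x\in X$ we have $\ip{z'}x\le1-\theta^2/2=1-2\eps$. So $Z_1$ is disjoint from $X\oplus\BB_\eps$, and the lemma gives the bound.
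\end{proof}

\section{Approximation of Minkowski Sums}

Fix $r\ge2$ and let $\Lambda=\BB_r$. Let $B$ be a convex body with $\BB_1\subseteq B\subseteq\BB_{r/2}$, and let $\mathcal A$ be the collection of nonempty compact subsets of $\BB_{r/2}$. Any convex body and bounded obstacle region can be brought into this position by translating and scaling, for a suitable $r$.

Write $Y_J=\{x\in\Lambda:J(x)\le0\}$. For $A\in\mathcal A$, the best errors at degree $d$ are
\begin{align*}
e_H(A,d)&:=\inf\{D_H(A\oplus B,Y_J):\ J\in\R_d[x],\ A\oplus B\subseteq Y_J\},\\
e_V(A,d)&:=\inf\{D_V(A\oplus B,Y_J):\ J\in\R_d[x]\}.
\end{align*}
Their suprema over $A\in\mathcal A$ are denoted by $E_H(B,d)$ and $E_V(B,d)$.

\begin{thm}\label{thm:mink}
Let $n\ge2$, $r\ge2$, and let $B$ be a convex body with $\BB_1\subseteq B\subseteq\BB_{r/2}$.
\begin{enumerate}
\item There are $c,C>0$, depending only on $n$ and $r$, such that for all $d\ge1$,
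\[
c\,\rho_B(1/d)\le E_H(B,d)\le C\rho_B(1/d),\qquad c\,\rho_B(1/d)\le E_V(B,d)\le C\rho_B(1/d).
\]
Both upper bounds are achieved by outer approximations.
\item There is $C_r$, depending only on $r$, such that $E_H(B,d)\le C_r\,\rho_B(n/d)$ for all $d\ge n$. For the ball and $d\ge n$,
\[
\frac1{1000}\Big(\frac nd\Big)^2\le E_H(\BB_1,d)\le C_r\Big(\frac nd\Big)^2 .
\]
\end{enumerate}
\end{thm}

We prove an upper bound in the Hausdorff metric and a lower bound in the volume metric, and then compare the two metrics. We write $\rho=\rho_B$.

\subsection{An Upper Bound in the Hausdorff Metric}

\begin{prop}\label{prop:upper}
For every $A\in\mathcal A$ and $0<t\le1$, there is a polynomial $J$ of degree at most $164r^2n/t$ such that
\[
A\oplus B\subseteq Y_J\subseteq A\oplus(1+3\rho(t))B .
\]
\end{prop}

\begin{proof}
We first show that for every $z\in B$ there is a vector $u_z$ with $|u_z|\le1$ and
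\begin{equation}\label{eq:taylor}
\phi(z+h)\le1+\ip{u_z}h+2\rho(|h|)\quad\text{for all }h\in\R^n.
\end{equation}
If $\phi(z)=1$, let $u_z$ be a subgradient at $z$. Then $\phi(z-h)\ge1-\ip{u_z}h$, and Eq.~\eqref{eq:taylor} follows from Eq.~\eqref{eq:rho}. Any other $z\in B$ is a convex combination of two boundary points. Since $\phi$ is convex, the same combination of their vectors serves as $u_z$.

Let $\delta=\rho(t)$. Lemma~\ref{lem:rho} gives $\rho(|h|)\le\delta(1+6r^2|h|^2/t^2)$ for all $h$. Hence
\begin{equation}\label{eq:quad}
\phi(z+h)\le1+2\delta+q_z(h),\qquad q_z(h):=\ip{u_z}h+12r^2\delta|h|^2/t^2 .
\end{equation}
The same lemma gives $1\le3r^2\delta/t^2$. As $r\ge2$, for $|h|\le2r$ we obtain
\[
|q_z(h)|\le2r+48r^4\delta/t^2\le M:=51r^4\delta/t^2 .
\]
So the quadratics
\[
g_{a,z}(x):=\frac12+\frac{q_z(x-a-z)}{2M},\qquad a\in A,\ z\in B,
\]
take values in $[0,1]$ on $\Lambda$. Let $V$ be their infimum. Apply Theorem~\ref{thm:env} with $k=2$, $\gamma=1/2$ and $\eps=\delta/(2M)=t^2/(102r^4)$. The resulting $J$ has degree at most $41r^2(n+6)/t\le164r^2n/t$.

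Since $g_{a,z}(a+z)=1/2$, we have $V\le1/2$ on $A\oplus B$, and so $A\oplus B\subseteq Y_J$. Conversely, if $x\in Y_J$, then $V(x)<1/2+\eps$. Thus $q_z(x-a-z)<\delta$ for some $a$ and $z$, and Eq.~\eqref{eq:quad} gives $\phi(x-a)<1+3\delta$.
\end{proof}

\subsection{A Lower Bound in the Volume Metric}

We show that, near some supporting hyperplane, $B$ has a layer of thickness $\rho(t)$ whose slices have width $O(t)$ in a common direction. Placing copies of $B$ along a comb then produces more teeth than a polynomial of degree $d$ can follow. The first step adapts the duality argument of~\cite{lind}.

\begin{lem}\label{lem:cap}
Let $0<t\le1/4$. There are orthogonal unit vectors $\xi,\zeta$ and an interval $I$ of length $\rho(t)$ such that, for every $s\in I$:
\begin{enumerate}
\item The slice $B_s:=\{b\in B:\ip\xi b=s\}$ is nonempty.
\item $|\ip\zeta{b-b'}|\le8rt$ for all $b,b'\in B_s$.
\item $s\ge\max_{b\in B}\ip\xi b-2rt$.
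\end{enumerate}
\end{lem}

\begin{proof}
Let $\delta=\rho(t)>0$, and let $x,h$ attain the maximum in Eq.~\eqref{eq:rho}. Let $u_\pm$ be subgradients of $\phi$ at $x\pm h$. Put $u=(u_++u_-)/2$ and $v=(u_+-u_-)/2$, so that $|u|,|v|\le1$. Then $\ip ux+\ip vh=1+\delta$, and therefore
\begin{equation}\label{eq:dual}
1-\ip ux+\delta\le t|v|\le t .
\end{equation}
Since $\ip ux\le1$, this shows $v\ne0$. It also shows $\ip ux\ge3/4+\delta$, and hence $|u|\ge1/(2r)$.

Consider the cap $S=\{b\in B:\ip ub\ge\ip ux-\delta\}$, which contains $x$. For $b\in B$ we have $\ip{u\pm v}b\le1$, that is, $|\ip vb|\le1-\ip ub$. With $w=v/|v|$, Eq.~\eqref{eq:dual} gives
\begin{equation}\label{eq:slab}
|\ip wb|\le t\quad\text{for all }b\in S.
\end{equation}

Let $\xi=u/|u|$, $\sigma=\ip\xi x\ge3/4+\delta$, and $I=[\sigma-\delta,\sigma]$. For $s\in I$ the point $(s/\sigma)x$ lies in $B_s$, which proves the first claim. Moreover $|u|s\ge\ip ux-\delta\ge1-t$, so $B_s\subseteq S$. As $|u|\max_{b\in B}\ip\xi b\le1$, we get $\max_{b\in B}\ip\xi b-s\le t/|u|\le2rt$. This is the third claim.

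Write $w=\alpha\xi+\beta\zeta$, where $\zeta$ is a unit vector orthogonal to $\xi$, $\beta\ge0$ and $\alpha^2+\beta^2=1$. Taking $b=x$ in Eq.~\eqref{eq:slab} gives $\frac34|\alpha|\le\frac14+\beta r$. If $\beta<1/(4r)$, then $|\alpha|<2/3$ and $\beta<1/8$, contradicting $\alpha^2+\beta^2=1$. So $\beta\ge1/(4r)$. For $b,b'\in B_s$, Eq.~\eqref{eq:slab} now gives $\beta|\ip\zeta{b-b'}|=|\ip w{b-b'}|\le2t$, which proves the second claim.
\end{proof}

The next proposition places a hard obstacle close to any given one.

\begin{prop}\label{prop:comb}
There is $c>0$, depending only on $n$ and $r$, with the following property. Let $0<\ell\le1/2$, let $A_0\subseteq\BB_{r/2-2\ell}$ be nonempty and compact, and let $d\ge1$. Then some $A\in\mathcal A$ satisfies $D_H(A,A_0)\le2\ell$ and
\[
e_V(A,d)\ge c\,\ell^{n+1}\rho(1/d).
\]
\end{prop}

\begin{proof}
Let $\tau=\ell/(6d)$ and $t=\tau/(8r)$, and take $\xi,\zeta,I$ from Lemma~\ref{lem:cap}. Let $a_0$ maximize $\ip\xi\cdot$ on $A_0$, and put $a_1=a_0+\ell\xi$. Let $Q$ be the set of vectors of length at most $\ell$ that are orthogonal to both $\xi$ and $\zeta$. Define the comb
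\[
A_1:=\Big\{a_1+w+p\zeta:\ w\in Q,\ p\in\bigcup_{j=0}^{2d-1}[3j\tau,(3j+1)\tau]\Big\},
\]
and let $A=A_0\cup A_1$ and $X=A\oplus B$. Every point $a_1+w+p\zeta$ with $w\in Q$ and $0\le p\le\ell$ is within $2\ell$ of $a_0$. Hence $A\in\mathcal A$ and $D_H(A,A_0)\le2\ell$.

Fix $s\in I$ and consider the hyperplane $\Pi_s=\{x:\ip\xi{x-a_1}=s\}$. Since $2rt<\ell$, the third claim of Lemma~\ref{lem:cap} shows that $\Pi_s$ misses $A_0\oplus B$. Hence $X\cap\Pi_s=A_1\oplus B_s$. Let $b_s$ minimize $\ip\zeta\cdot$ on $B_s$. For $w\in Q$ consider the segment
\[
x(p):=a_1+b_s+w+p\zeta,\qquad0\le p\le\ell,
\]
which lies in $\Lambda\cap\Pi_s$. The width of $B_s$ in the direction $\zeta$ is at most $\tau$. So for $0\le j<2d$,
\[
x(p)\in X\ \text{ if }\ 3j\tau\le p\le(3j+1)\tau,\qquad x(p)\notin X\ \text{ if }\ (3j+2)\tau<p<(3j+3)\tau .
\]

Let $J\in\R_d[x]$. The polynomial $p\mapsto J(x(p))$ either vanishes identically or has at most $d$ roots. Thus, on at least $d$ of the $2d$ intervals $(3j\tau,(3j+3)\tau)$, the segment lies entirely inside $Y_J$ or entirely outside it. Each such interval contains length at least $\tau$ of the symmetric difference of $X$ and $Y_J$. The total length on the segment is at least $d\tau=\ell/6$.

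Integrate over $w\in Q$ and then over $s\in I$. If $\omega_{n-2}$ is the volume of the unit ball of $\R^{n-2}$, with $\omega_0=1$, we obtain
\[
D_V(X,Y_J)\ge\tfrac16\,\omega_{n-2}\,\ell^{n-1}\rho(t).
\]
Finally, $t=\ell/(48rd)$, so Lemma~\ref{lem:rho} gives $\rho(1/d)\le6r^2(48r/\ell)^2\rho(t)$.
\end{proof}

\subsection{The Optimal Rate}

\begin{proof}[Proof of Theorem~\ref{thm:mink}]
\textbf{Comparison of the metrics.} Suppose $A\oplus B\subseteq Y_J$, and let $\eta=D_H(A\oplus B,Y_J)\le2r$. Since $\BB_1\subseteq B$, we have $Y_J\subseteq A\oplus(1+\eta)B$. By Lemma~\ref{lem:dilate} in the appendix,
\begin{equation}\label{eq:compare}
D_V(A\oplus B,Y_J)\le\big((1+\eta)^n-1\big)\mu(\Lambda)\le C'\eta,
\end{equation}
where $C'$ depends only on $n$ and $r$. In particular $e_V\le C'e_H$.

\textbf{Upper bounds.} If $d\ge164r^2n$, apply Proposition~\ref{prop:upper} with $t=164r^2n/d$. The Hausdorff error is at most $2r\rho(t)$, which is at most $C_r\rho(n/d)$ by Lemma~\ref{lem:rho}. If $n\le d<164r^2n$, take $J=-1$. The error is at most $2r$, while $\rho(n/d)$ is bounded below in terms of $r$. This proves the general bound in the second statement.

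For $d\ge n$, Lemma~\ref{lem:rho} gives $\rho(n/d)\le6r^2n^2\rho(1/d)$. For $d<n$ we again take $J=-1$. Hence $E_H(B,d)\le C\rho(1/d)$ for all $d\ge1$, and Eq.~\eqref{eq:compare} gives the volume bound for the same outer approximations.

\textbf{Lower bounds.} Proposition~\ref{prop:comb} with $A_0=\{0\}$ and $\ell=1/2$ gives the lower bound on $E_V$. The lower bound on $E_H$ follows from $e_V\le C'e_H$.

\textbf{The ball.} For $B=\BB_1$, the parallelogram law gives $\rho(t)\le\sqrt{1+t^2}-1\le t^2/2$, which yields the upper bound. For the lower bound, apply Lemma~\ref{lem:sphere} with $\theta=(n-1)/(11d)$, and let $A=Z_0$. Suppose $J\in\R_d[x]$ and $A\oplus\BB_1\subseteq Y_J$. Then $J(2z)\le0$ for all $z\in Z_0$, so the lemma gives $z'\in Z_1$ with $2z'\in Y_J$. For every $z\in Z_0$,
\[
|2z'-z|^2=1+2|z-z'|^2\ge1+2\theta^2 .
\]
Hence $D_H(A\oplus\BB_1,Y_J)\ge\sqrt{1+2\theta^2}-1\ge\theta^2/2\ge n^2/(1000d^2)$.
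\end{proof}

\begin{ex}[Rates for particular robots]
Fix $n$, $r$ and $B$. If $B$ has a boundary point with two supporting hyperplanes, as a polytope does, then $\phi$ is not differentiable there and $\rho(t)$ has order $t$. The optimal worst-case rate is then $d^{-1}$. If $B$ is a multiple of the $\ell_p$ ball with $1<p<\infty$, then $\rho(t)$ has order $t^{\min(p,2)}$ for small $t$~\cite[Sec.~1.e]{lt}, and the rate is $d^{-\min(p,2)}$. Every exponent in $[1,2]$ therefore occurs. By Lemma~\ref{lem:rho}, no convex body has a rate better than $d^{-2}$.
\end{ex}

The comb depends on $d$. We next show that no faster rate can be guaranteed even if the constant is allowed to depend on the obstacle.

\begin{cor}\label{cor:fixed}
Let $B$ be as in Theorem~\ref{thm:mink}, and let $\eta_d>0$ tend to zero. There is a single $A\in\mathcal A$ such that
\[
\limsup_{d\to\infty}\frac{e_V(A,d)}{\eta_d\,\rho_B(1/d)}=\limsup_{d\to\infty}\frac{e_H(A,d)}{\eta_d\,\rho_B(1/d)}=\infty .
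\]
\end{cor}

\begin{proof}
The space $(\mathcal A,D_H)$ is complete. If $D_H(A,A')=\eta$, then Lemma~\ref{lem:dilate} gives $D_V(A\oplus B,A'\oplus B)\le2((1+\eta)^n-1)\mu(\Lambda)$. So $e_V(\cdot,d)$ is continuous, and for each integer $N\ge1$ the set
\[
\mathcal F_N=\{A\in\mathcal A:\ e_V(A,d)\le N\eta_d\,\rho(1/d)\text{ for all }d\ge1\}
\]
is closed.

Every nonempty open set $\mathcal U\subseteq\mathcal A$ contains some $A_0$ lying in the interior of $\BB_{r/2}$. Fix $\ell\le1/2$ so small that $A_0\subseteq\BB_{r/2-2\ell}$ and every member of $\mathcal A$ within $2\ell$ of $A_0$ belongs to $\mathcal U$. For large $d$, Proposition~\ref{prop:comb} gives a member of $\mathcal U\setminus\mathcal F_N$. Thus each $\mathcal F_N$ is nowhere dense. By Baire's theorem some $A$ lies in none of them. This proves the claim for $e_V$, and $e_V\le C'e_H$ gives it for $e_H$.
\end{proof}

\section{The Cost of Approximating $V$ Uniformly}

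We now show that the optimal rate is lost if $J$ is required to be a near-best uniform minorant of $V$. Let $\Lambda=\BB_r$ with $r\ge2$, $a=(1/2,0,\dots,0)$ and $X=\{a,-a\}\oplus\BB_1$. Whether $X$ is viewed as a union or as a Minkowski sum, the function assigned to it in~\cite{jones} is
\[
V(x)=\min\{|x-a|^2,|x+a|^2\}-1=|x|^2-\tfrac34-|x_1| .
\]
We use two classical inequalities for a trigonometric polynomial $T$ of degree at most $d$, in the supremum norm. These are Bernstein's inequality $\|T'\|\le d\|T\|$ and Stechkin's inequality $\|T'\|\le\frac d2\|T(\cdot+\pi/d)-T\|$~\cite{stechkin}.

\begin{prop}\label{prop:barrier}
Let $d\ge2$ and $L>0$. If $J\in\R_d[x]$ satisfies $V-L/d\le J\le V$ on $\Lambda$, then
\[
D_H(X,Y_J)\ge\frac1{12(\pi+L)d}.
\]
\end{prop}

\begin{proof}
Put $M=(\pi+L)d/2$, $\eta=1/(8M)$ and $s=\sqrt{3/4+\eta}\le1$. Let $Q(x)=|x|^2-3/4-J(x)$ and $T(\theta)=Q(\sin\theta,s,0,\dots,0)$. Then $T$ is a trigonometric polynomial of degree at most $d$, and
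\[
|\sin\theta|\le T(\theta)\le|\sin\theta|+L/d .
\]
Hence $\|T(\cdot+\pi/d)-T\|\le(\pi+L)/d$. Stechkin's inequality gives $\|T'\|\le(\pi+L)/2$, and Bernstein's then gives $\|T''\|\le M$. For $h=1/(2M)<1$,
\[
h\le2\sin h\le T(h)+T(-h)\le2T(0)+Mh^2=2T(0)+h/2 .
\]
So $T(0)\ge h/4=\eta$. The point $y=(0,s,0,\dots,0)$ therefore satisfies $J(y)=\eta-T(0)\le0$. Its distance from $X$ is $\sqrt{1+\eta}-1\ge\eta/3$, which is the stated bound.
\end{proof}

The $L^\infty$ problem of~\cite{jones}, before its constraints are tightened to SOS constraints, minimizes the uniform gap between a polynomial minorant and a polynomial majorant of $V$. By Jackson's theorem for $|x_1|$, the optimal gap is at most $L/d$, with $L$ depending only on $r$. The outer approximation defined by any optimal minorant thus has Hausdorff error at least $c/d$. Theorem~\ref{thm:mink} gives an outer approximation of the same set with error $O(d^{-2})$.

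\section{Conclusion}

We have determined how far the convergence results of~\cite{jones} for Minkowski sums can be improved by any choice of polynomial. For a convex robot in a bounded workspace, the best worst-case rate of outer approximation is the robot's modulus of smoothness at $1/d$, in both metrics. For normalized envelopes of polynomials, the optimal worst-case degree is $nk/\sqrt\eps$ up to absolute constants. Our Hausdorff lower bounds concern outer approximations only. Our upper bounds control the degree, and we do not claim that the SOS programs of~\cite{jones} attain them or that the iteration in Theorem~\ref{thm:sep} is efficient. Finding a practical semidefinite program with these rates is a natural next step.

\section{Appendix}

\subsection{The Modulus of Smoothness}

For norms the following facts are classical~\cite[Sec.~1.e]{lt}. We include a proof because $B$ need not be symmetric.

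\begin{lem}\label{lem:rho}
Let $B\subset\R^n$, $n\ge2$, be a convex body with $\BB_1\subseteq B\subseteq\BB_r$, and let $\rho=\rho_B$.
\begin{enumerate}
\item $\rho$ is convex and nondecreasing, and $0\le\rho(t)\le t$.
\item $\rho(t)\ge t^2/(3r^2)$ for $0\le t\le1$.
\item $\rho(s)\le6r^2(s/t)^2\rho(t)$ for $0<t\le1$ and $s\ge t$.
\end{enumerate}
\end{lem}

\begin{proof}
Writing $h=th'$ with $|h'|\le1$ shows that $\rho$ is a maximum of convex functions of $t$. The rest of the first claim follows from Eq.~\eqref{eq:rho} and the Lipschitz bound on $\phi$.

For the second claim, let $x$ be a point of $B$ of maximal length. Then $\phi(x)=1$ and $\phi(y)\ge|y|/|x|$ for all $y$. Taking $h$ orthogonal to $x$ with $|h|=t$ gives $\rho(t)\ge\sqrt{1+t^2/r^2}-1\ge t^2/(3r^2)$.

For the third claim, first suppose $s>1/2$. Then $\rho(s)\le s\le2s^2\le6r^2(s/t)^2\rho(t)$ by the second claim. Now suppose $s\le1/2$. Let $\phi(x)=1$, $|h|\le s$ and $m=\lceil2s/t\rceil\le3s/t$. Write $\Delta(y,h)=\phi(y+h)+\phi(y-h)-2\phi(y)$. The points $y_j=x+jh/m$ with $|j|<m$ satisfy $\phi(y_j)\ge1/2$. By homogeneity of $\phi$ and convexity of $\rho$,
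\[
\Delta(y_j,h/m)\le2\phi(y_j)\,\rho\Big(\frac t{2\phi(y_j)}\Big)\le\rho(t).
\]
Therefore $\Delta(x,h)=\sum_{|j|<m}(m-|j|)\Delta(y_j,h/m)\le m^2\rho(t)$, and so $\rho(s)\le\frac92(s/t)^2\rho(t)$.
\end{proof}

\subsection{The Volume of a Minkowski Sum}

The following inequality is known; see~\cite{fm}, where the argument goes back to work of Kneser and Stach\'o on parallel sets.

\begin{lem}\label{lem:dilate}
Let $A\subset\R^n$ be nonempty and compact, let $B\supseteq\BB_1$ be a convex body, and let $\lambda\ge1$. Then $\mu(A\oplus\lambda B)\le\lambda^n\mu(A\oplus B)$.
\end{lem}

\begin{proof}
First let $A=\{a_1,\dots,a_N\}$. Partition $\R^n$ into cells $W_i$, where $x\in W_i$ if $i$ is the least index minimizing $\phi(x-a_i)$. For $x\in W_i$, let $x'=a_i+(x-a_i)/\lambda$. Then $\phi(x-x')=\phi(x-a_i)-\phi(x'-a_i)$, and subadditivity gives
\[
\phi(x'-a_j)-\phi(x'-a_i)\ge\phi(x-a_j)-\phi(x-a_i)\quad\text{for all }j .
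\]
So $x'\in W_i$. Thus $x\mapsto x'$ maps $W_i\cap(A\oplus\lambda B)$ into $W_i\cap(A\oplus B)$ and scales volume by $\lambda^{-n}$. Summing over $i$ proves the inequality.

For compact $A$ and $\eta>0$, choose a finite $A'\subseteq A$ with $A\subseteq A'\oplus\eta B$. Then $\mu(A\oplus\lambda B)\le\mu(A'\oplus(\lambda+\eta)B)\le(\lambda+\eta)^n\mu(A\oplus B)$. Let $\eta\to0$.
\end{proof}

\end{document}
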